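# The resolution limit of rank data generated by a sorting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biernacki and Jacques model a rank as the output of an insertion sort whose comparisons are correct with probability $p$, and ask which sorting algorithms are the most appropriate. We determine how accurately the reference rank of $m$ objects can be estimated under the best possible algorithms. Let $h$ be the binary entropy of $p$. For every $\varepsilon>0$, a bounded number of judges using suitable algorithms locate every object to within $m^{h+\varepsilon}$ places. Conversely, for any algorithms and up to $2^{c\sqrt{\log m}}$ judges, every estimator misplaces almost every object by more than $m^{h-\varepsilon}$ places. A panel of $2^{o(\sqrt{\log m})}$ judges carries at most a fraction $1-h+o(1)$ of the information in the reference rank, and one judge can already reach this fraction.

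**Résumé.** Lorsque des rangs proviennent de tris dont les comparaisons sont correctes avec probabilité $p$, la meilleure précision possible sur le rang de référence est $m^{h+o(1)}$, où $h$ est l'entropie binaire de $p$. Un nombre borné de juges approche cet exposant, et $2^{o(\sqrt{\log m})}$ juges ne l'améliorent pas.

**Key words and phrases.** Entropy, minimax risk, noisy comparisons, rank data, sorting process.

## 1 Introduction

Surveys, examinations and expert panels often ask several judges to rank the same objects, in the hope that their errors will cancel. Whether they do depends on how each rank is produced. Biernacki and Jacques [3] proposed to model this mechanism as a sorting algorithm with unreliable paired comparisons. They chose insertion sort for its efficiency on a few objects, and left the choice of an algorithm for many objects as a perspective.

We study the statistical side of this choice over all sorting algorithms at once. The best achievable error is $m^{h+o(1)}$ places per object, where $h$ is the entropy of the error in one comparison. The exponent is the same over a wide range of panel sizes, including every power of $\log m$.

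Section 2 gives the notation and reviews earlier work, and Section 3 states the results. Section 4 proves the lower bound on the error. Section 5 constructs algorithms and an estimator which attain it. Section 6 returns to insertion sort, and Section 7 discusses what remains open.

## 2 Notation and earlier results

An ordering $x\in\mathcal P_m$ lists the objects $1,\dots,m$ from first to last, and $x_z^{-1}$ is the position of object $z$. The reference ordering is $\mu$, and $\mu_z^{-1}$ is the *true rank* of $z$. Logarithms are in base 2. We fix $p\in(1/2,1)$ and set
$$q=1-p,\qquad h=-p\log p-q\log q,\qquad L=\log m .$$
The positive constants $c,C$ may depend on $p$ and $\varepsilon$ and may change from line to line. Throughout, $m$ is large.

In the usual noise models the reference rank is easy to estimate. Under the Mallows model [13], $O(\log m)$ judges suffice to recover it exactly [5]. If the answers of a judge may contain cycles, one judge making $O(m\log m)$ comparisons locates every object to within $O(\log m)$ places [4] (see also [9]). If comparisons may also be repeated, exact recovery takes $\Theta(m\log m)$ of them [8]. The leading constant, which involves $1-h$, is studied in [17, 10].

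A second line of work takes the output of one particular noisy sort as the observation. It includes the Insertion Sorting Rank (ISR) model [3], the related models of [1, 7], and the analysis of the inversions of Quicksort [2]. Repeated runs of Quicksort are aggregated in [15], under a noise which fades as objects move apart. These works do not optimize over the algorithm.

## 3 General sorting models and main results

A *sorting algorithm* receives the objects in a uniformly random presentation order and may make random choices. It repeatedly compares two objects whose order does not follow by transitivity from the earlier answers, and stops when no such pair is left. Its output $x$ is the unique ordering which agrees with all the answers. Each answer agrees with $\mu$ with probability $p$, independently of the past.

Insertion sort, binary insertion, Mergesort and Quicksort have this form. So does any comparison sort once deducible answers are deduced. A *panel* consists of $n$ independent judges with the same $\mu$ and $p$. Their algorithms are fixed in advance and may differ.

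**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is $c>0$ with the following property. Let $\mu$ be uniform on $\mathcal P_m$. For every panel of $n\le 2^{c\sqrt{\log m}}$ judges and every estimator $\hat\mu$, even one which sees all the comparisons,*
$$E\,\#\{z:|\hat\mu_z^{-1}-\mu_z^{-1}|\le m^{h-\varepsilon}\}=o(m).$$

*(b) There is a panel of $n_0(p,\varepsilon)$ judges, each making $O(m\log m)$ comparisons on average, and a polynomial-time estimator using only their outputs, such that for every $\mu$*
$$P\Big(\max_z|\hat\mu_z^{-1}-\mu_z^{-1}|>m^{h+\varepsilon}\Big)=O(m^{-2}).$$

The Kendall distance $d_K$ lies between one half of the sum of the rank errors and that sum [6]. This gives the minimax risk.

**Corollary 2.** *If $n\to\infty$ and $\log n=o(\sqrt{\log m})$, then*
$$\inf_{\text{panels of size }n}\ \inf_{\hat\mu}\ \max_\mu\ E\,d_K(\hat\mu,\mu)=m^{1+h+o(1)} .$$

The same limit can be expressed through the mutual information $I$ between $\mu$ and the outputs $x^1,\dots,x^n$.

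**Theorem 3.** *Let $\mu$ be uniform. If $n\ge1$ and $\log n=o(\sqrt{\log m})$, then*
$$\sup_{\text{panels of size }n} I(\mu;x^1,\dots,x^n)=(1-h+o(1))\log m! .$$

For one judge the upper bound is simple. His answers have entropy at most $\log m!$, and at least a fraction $h$ of it is noise. For $n$ judges this argument gives $n(1-h)\log m!$, which says nothing once $n\ge1/(1-h)$. Each judge might spend his comparisons on locating a different small set of objects very precisely. The next section rules this out.

## 4 A limit shared by all sorting models

Consider one judge, and condition on his presentation order and random choices, so that his algorithm is deterministic. Let $\mu$ be the order of independent uniform variables $U_1,\dots,U_m$ on $[0,1)$.

A *window of depth $s$* is a dyadic interval of length $2^{-s}$. We regard each comparison $e$ as an edge between two objects. Let $s_e$ be the largest $s\le\lfloor L\rfloor$ such that their two values share a window of depth $s$.

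**Proposition 4.** *For $0<\varepsilon<h$ there is $c>0$ such that every sorting algorithm satisfies*
$$E\,\#\{e:s_e\ge(1-h+\varepsilon)L\}\le m\,2^{-c\sqrt L}.$$

The proof arranges the comparisons in levels. Few comparisons lie much above level $L$ (Section 4.2), and each unit of level yields at most about $1-h$ binary digits of the values (Section 4.3). We use the parameters
$$\delta=\varepsilon/6,\qquad \beta=\sqrt{\delta/(10L)},\qquad \theta=2\beta L,\qquad \ell^*=(1+\delta)(1+2\delta)L .$$
Thus $2^{-\theta}=m^{-2\beta}$, $\beta\theta=\delta/5$, and $\theta$ has order $\sqrt L$.

### 4.1 Levels of the comparisons

The following is a weighted, online form of the forest decomposition of Nagamochi and Ibaraki [16]. Give $e$ the weight
$$w_e=-\log P(\text{answer to }e\mid\text{earlier answers})\in[\log(1/p),\log(1/q)].$$
Define $b_e$ recursively as the largest $\ell$ such that the ends of $e$ are joined by a path of earlier edges $f$ with $b_f+w_f\ge\ell$. Set $b_e=0$ if no path of earlier edges joins them. Then $b_e$ is determined by the earlier answers. For real $\ell\ge0$, let
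$$F_\ell=\{e:b_e\le\ell<b_e+w_e\}.$$

We have $b_e>\ell$ exactly when the ends of $e$ are joined by earlier edges $f$ with $b_f+w_f>\ell$. Each such $f$ either belongs to $F_\ell$ or has $b_f>\ell$. By induction,
$$b_e>\ell\iff\text{the ends of $e$ are joined by earlier edges of }F_\ell. \tag{1}$$
Hence $F_\ell$ is a forest and has fewer than $m$ edges. Also $w_e=\int_0^\infty\mathbf 1\{e\in F_\ell\}\,d\ell$.

### 4.2 Few comparisons have a high level

**Proposition 5.** $\displaystyle\int_{\ell^*}^\infty E|F_\ell|\,d\ell\le CL\,m^{1-\beta\delta}$.

*Proof.* Let $v_e\in[1,m]$ be the distance between the ends of $e$ in the output. Set
$$X_\ell=E\sum_{e\in F_\ell}v_e^\beta,\qquad R(\ell)=\int_\ell^\infty X_u\,du .$$

Fix $\ell$. A sequence $d\in\mathbb Z^{m-1}$ defines a betting strategy as follows. Read $d_i$ as the difference of a function along the $i$th edge of $F_\ell$, oriented by the object labels. When $b_e>\ell$, summing along the path given by (1) predicts the difference along $e$. If this prediction is nonzero, bet the whole capital on the answer of the same sign. The capital is multiplied by $2^{w_e}$ if the bet wins and by $0$ otherwise. These bets are fair, so the final capital $M_d$, starting from 1, has mean 1.

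Let $\Pi$ be the law under which the $d_i$ are independent, equal to $0$ with probability $1-2^{-\theta}$ and to $j\ne0$ with probability $2^{-\theta}c_\delta|j|^{-1-\delta}$, where $c_\delta$ is a normalizing constant. Then $\sum_d\Pi(d)M_d$ has mean 1. By Jensen's inequality, every random sequence $d^*$ satisfies
$$E\log M_{d^*}\le-E\log\Pi(d^*).$$

For $0<\lambda\le m$ and $\xi\in[0,1)$, take for $d^*$ the differences of $z\mapsto\lfloor x_z^{-1}/\lambda+\xi\rfloor$ along $F_\ell$, padded with zeros. Every bet then wins, because every answer agrees with the output. The difference along $e$ has absolute value at most $v_e/\lambda+1$. For uniform $\xi$, it is nonzero with probability $\min(1,v_e/\lambda)$. Averaging over $\xi$ gives
$$E\sum_{b_e>\ell}w_e\min\Big(1,\frac{v_e}{\lambda}\Big)\le2m2^{-\theta}+E\sum_{e\in F_\ell}\Big[(\theta+C)\min\Big(1,\frac{v_e}\lambda\Big)+(1+\delta)\log^+\frac{v_e}\lambda\Big].$$

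Integrate against $\beta\lambda^{\beta-1}d\lambda$ on $(0,m]$. The integral of $\min(1,v/\lambda)$ lies between $v^\beta$ and $2v^\beta$, and that of $\log^+(v/\lambda)$ equals $v^\beta/(\beta\ln2)$. Moreover $R(\ell)\le E\sum_{b_e>\ell}w_ev_e^\beta+CX_\ell$. Therefore
$$R(\ell)\le2m^{1-\beta}+\Big(\frac{1+\delta}{\beta\ln2}+3\theta\Big)X_\ell\le 2m^{1-\beta}+\kappa X_\ell,\qquad \kappa=\frac{1+2\delta}{\beta\ln 2}.$$
As in the hole-filling method [18], this forces exponential decay. Indeed $R'=-X$ almost everywhere and $X_0\le m^{1+\beta}$, so
$$R(\ell)\le2m^{1-\beta}+\kappa\,m^{1+\beta}e^{-\ell/\kappa}.$$
Take $\ell=\ell^*$ and use $v_e\ge1$. □

### 4.3 Few low comparisons involve close objects

Let $N_\ell(s)=E\,\#\{e\in F_\ell:s_e\ge s\}$.

**Proposition 6.** *If $s\ge(1-h+\varepsilon)L$, then $\displaystyle\int_0^{\ell^*}N_\ell(s)\,d\ell\le CL^2m^{1-\beta\delta}$.*

*Proof.* We first show that, for every $\ell\ge0$ and every integer $0\le s\le L$,
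$$\sum_{j>s}N_\ell(j)\le(1-h)\int_0^\ell N_u(s)\,du+2\theta N_\ell(s)+Lm2^{-\theta}. \tag{2}$$

*A change of measure.* Let $\mathcal W$ record the depth-$s$ window of every object. Call $e$ *informative* if $b_e\le\ell$ and $s_e\ge s$. This property is determined by $\mathcal W$ and the earlier answers.

Define a law $Q$ by changing only the informative answers. Each of them is drawn from its $P$-conditional law given $\mathcal W$ and the earlier answers, with no further reference to $U$. Let $h_e\le1$ be the entropy of this law. Gibbs' inequality gives $h_e\le E[w_e\mid\mathcal W,\text{earlier answers}]$. Given $U$ and the past, an answer has entropy $h$ under $P$. Since $h_e-h\le(1-h)h_e$, we obtain
$$\mathrm{KL}(P\|Q)=E\sum_{e\text{ informative}}(h_e-h)\le(1-h)\int_0^\ell N_u(s)\,du+CN_\ell(s). \tag{3}$$

*The values under $Q$.* Disclose $\mathcal W$ first, and then the answers one by one. After the answer to each $e\in F_\ell$, also disclose the difference $\Delta_e$ of its two values.

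Under $Q$, no answer brings new information on $U$. For an informative comparison this holds by definition. For any other, the true order is already known, either from $\mathcal W$ or, by (1), from the disclosed differences.

By induction, at each time the values in each tree of the current forest $F_\ell$ are known up to a translation. The translations of the different trees are independent. Each is uniform on the interval of translations which keep all objects of the tree in their windows. Isolated objects count as trees.

Call a tree *tight* if this interval is shorter than $2^{-s-\theta}$. A tight tree contains an object within $2^{-s-\theta}$ of the right end of its window. There are $m2^{-\theta}$ such objects on average, and an edge joining two tight trees reduces by one the number of trees containing such an object. So, under $P$, the expected number of edges of $F_\ell$ which join two tight trees is at most $m2^{-\theta}$.

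Consider any other $e\in F_\ell$ with $s_e\ge s$. Under $Q$, just before it is disclosed, $\Delta_e$ has a density bounded by $2^{s+\theta}$. Put
$$j_e=\min\big(\lfloor L\rfloor,\lfloor-\log|\Delta_e|\rfloor\big)-s,\qquad \varphi_e=\frac{2^{j_e}}{2^{\theta+1}(L+1)} .$$
Then $j_e\ge s_e-s\ge0$, and $j_e\ge j$ has conditional probability at most $2^{\theta+1-j}$. Hence $\varphi_e$ has conditional mean at most 1, and $E_Q\prod_e\varphi_e\le1$. Jensen's inequality gives
$$E_P\sum_e\log\varphi_e\le\mathrm{KL}(P\|Q).$$
The left side of (2) equals $E\sum_{e\in F_\ell}(s_e-s)^+$, and each edge between tight trees contributes at most $L$ to this sum. Inequality (2) now follows from (3), since $\log L=o(\theta)$.

*Summing over the depths.* Let $G_\ell=\sum_s2^{\beta s}N_\ell(s)$ and $\Gamma(\ell)=\int_0^\ell G_u\,du$. Multiply (2) by $2^{\beta s}$ and sum over $s$. The left side is at least $(G_\ell-(L+1)m)/(2^\beta-1)$, so
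$$\Big(\frac1{2^\beta-1}-2\theta\Big)G_\ell\le(1-h)\Gamma(\ell)+CL^2m .$$
The bracket is at least $1/((1+\delta)\beta\ln2)$. Gronwall's lemma gives
$$\Gamma(\ell^*)\le CL^2m\,2^{(1+\delta)(1-h)\beta\ell^*}\le CL^2m\,2^{\beta(1-h+5\delta)L}.$$
Finally $\int_0^{\ell^*}N_\ell(s)\,d\ell\le2^{-\beta s}\Gamma(\ell^*)$ and $\varepsilon=6\delta$. □

*Proof of Proposition 4.* Each comparison belongs to $F_\ell$ on an interval of levels of length at least $\log(1/p)$. By Propositions 5 and 6, the expectation is at most $CL^2m^{1-\beta\delta}$, and $m^{-\beta\delta}=2^{-\delta\sqrt{\delta L/10}}$. □

### 4.4 Consequences for a panel

*Proof of Theorem 1(a).* Fix a depth $s$. Call an object *free* if no judge compares it with another object of its own window.

Condition on the windows of all objects and on the complete record of every judge. Moving a free object within its window does not change the likelihood. Its true rank is therefore uniform over the $n_W$ ranks of its window $W$, and an estimator comes within $d$ of it with probability at most $(2d+1)/n_W$. Summing over the objects gives
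$$E\,\#\{z:|\hat\mu_z^{-1}-\mu_z^{-1}|\le d\}\le(2d+1)2^s+2\sum_{\text{judges}}E\,\#\{e:s_e\ge s\}. \tag{4}$$
We may assume $\varepsilon<h$. Take $d=m^{h-\varepsilon}$ and $s=\lceil(1-h+\varepsilon/2)L\rceil$. The first term is $O(m^{1-\varepsilon/2})$. By Proposition 4 the second is at most $2nm2^{-c\sqrt L}$, which is $o(m)$ when $n\le2^{c\sqrt L/2}$. □

*Proof of the upper bound in Theorem 3.* Keep this $s$. Let $f_W$ be the number of free objects in $W$ and let $f=\sum_Wf_W$, so that $Ef=(1-o(1))m$. Under the same conditioning, the free objects of each window are in uniformly random order, independently across windows. The conditional entropy of $\mu$ given the data is therefore at least
$$E\sum_W\log f_W!\ \ge\ E\Big[f\log\frac{f}{e\,2^s}\Big]\ \ge\ (h-\varepsilon/2-o(1))\,mL,$$
by convexity of $f\log f$. Since $\varepsilon$ is arbitrary and $\log m!\sim mL$, the bound follows. □

## 5 Estimation of the reference rank

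We may assume $\varepsilon<1-h$. Fix $\gamma>0$, small enough in terms of $p$ and $\varepsilon$. An event is *negligible* if its probability is smaller than every power of $1/m$. The *quantile* of an object in a set $S$ is its true rank within $S$ divided by $|S|$.

### 5.1 The sorting algorithms

The basic operation $\mathrm{Split}(S,\tau,k)$ acts on a set $S$ of $N\ge k^3$ objects, no two of which have been compared. Its parameter $\tau\in[0,1]$ is a target quantile. Put $\eta=k^{-1/4}$, $Z_0=q+(p-q)\tau$ and $Z_1=1-Z_0$.

1. Draw at random $k$ candidates and $k$ witnesses for each candidate, all distinct. Compare each candidate with its witnesses. The *pivot* is the candidate for which the proportion of witnesses placed before it is closest to $Z_0$.
2. Compare every undrawn object with the pivot. Its answer is $0$ if it is placed before the pivot and $1$ otherwise.
3. For $a=0,1$, let $S_a$ be a random set of $\lfloor(Z_a-\eta)N\rfloor$ objects with answer $a$. All other objects of $S$ are *set aside*.

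The sizes of $S_0$ and $S_1$ are deterministic. This will let the statistician recover the answers of an object from its position alone.

For an integer $t\ge0$ with $2^t\le m^{1-\varepsilon}$, the algorithm $\mathcal A_t$ has three phases.

- **Phase 1.** Apply $\mathrm{Split}(\cdot,1/2,\lceil m^\gamma\rceil)$ recursively for $t$ generations. The sets of generation $i$ have a common size $N_i=(1-o(1))m2^{-i}$. Those of generation $t$ are called *lists*. For each object, this imitates Horstein's probabilistic bisection [12].
- **Phase 2.** Split each list further, with the parameters given in Appendix 2. The final sets are called *leaves*.
- **Phase 3.** Form a *target order* recursively: first $S_0$, then the objects set aside in an order which agrees with the answers, then $S_1$. Order each leaf at random. Take the objects in the target order and run straight insertion from the right end, deducing answers whenever possible.

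If step 3 of a split is impossible, the algorithm finishes by straight insertion along any order which agrees with the answers so far.

No comparison in a split is deducible. Indeed, the comparisons of the split form a forest on $S$, and each earlier pivot compared with $S$ has been placed before all of $S$ or after all of $S$. So $\mathcal A_t$ is a sorting algorithm. The first two phases use $O(mL)$ comparisons, and by Lemma 9 the third uses $O(m)$ on average.

Let $\rho=m^{-6\gamma}$. Lemma 10 of Appendix 2 provides a fixed set of *readable* positions, each labelled with a list and a number. An object is *well read* if it occupies a readable position of its own list whose number is within $\rho$ of its quantile in that list. Given Phase 1, each object of a list is well read with probability at least $1-4\rho$.

### 5.2 Improving an estimate

As in the multistage estimator of [14], we improve an approximate ranking with fresh data. The next proposition requires Lemmas 8 and 10.

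**Proposition 7.** *Let $m^{h+\varepsilon}\le D\le m$, and let $\nu$ be a ranking with $|\nu_z-\mu_z^{-1}|\le D$ for all $z$. Let $t$ be the largest integer $t\ge0$ with $D\,2^{(1-h)t}\le m^{1-3\gamma}$, or $0$ if there is none. From $\nu$ and one output of $\mathcal A_t$ one can compute numbers $r_z$ such that, for every $z$,*
$$P\big(|r_z-\mu_z^{-1}|>5Dm^{-\gamma/5}\big)\le m^{-c}.$$

*Proof.* The choice of $t$ ensures $2^t\le m^{1-\varepsilon}$. Fix $z$ and set
$$A=\{y:|\nu_y-\nu_z|\le2D\},\qquad A^-=\{y\in A:\mu_y^{-1}<\mu_z^{-1}\},\qquad B=\{y:|\mu_y^{-1}-\mu_z^{-1}|\le3D\}.$$
Then $A^-\subset A\subset B$ and $D\le|A|\le5D$. The ranking $\nu$ places every object outside $A$ on the correct side of $z$, so
$$\mu_z^{-1}=1+\#\{y:\nu_y<\nu_z-2D\}+|A^-| . \tag{5}$$

Consider the objects of $A$ in readable positions of the same list as $z$. Let $\hat\phi$ be the proportion of them whose number is smaller than that of $z$, with $\hat\phi=0$ if the position of $z$ is not readable. Define $r_z$ by replacing $|A^-|$ with $|A|\hat\phi$ in (5).

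*Phase 1 samples $A$ evenly.* Here $k=\lceil m^\gamma\rceil$ and $\eta\le m^{-\gamma/4}$. By Lemma 8, $z$ is set aside with probability $O(L\eta)$. Otherwise let $S^i$ be its set of generation $i$.

Let $p_i=p$ if the $i$th answer of $z$ is correct and $p_i=q$ if not. Continue the sequence with independent coins if $z$ is set aside, and put $P_i=p_1\cdots p_i$. Since $E\log p_i=-h$, Hoeffding's inequality shows that, with probability at least $1-m^{-c}$,
$$m^{-\gamma}\le 2^{hi}P_i\le m^\gamma\qquad\text{for all }i\le t .$$
In particular $P_iD\ge m^{\varepsilon-\gamma}\ge k^3$.

As long as no pivot on the path of $z$ belongs to $B$, every object of $B$ lies on the same side of that pivot as $z$. It thus has probability $p_i$ of giving the $i$th answer of $z$. Lemma 8(ii) gives by induction, outside a negligible event,
$$|A'\cap S^i|=P_i\big(|A'|+O(i\eta D)\big),\qquad A'\in\{A^-,A,B\}. \tag{6}$$
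For $i<t$ this implies $|B\cap S^i|/N_i\le Cm^{-2\gamma}$. The next pivot therefore belongs to $B$ with probability at most $Cm^{-\gamma}$. Hence (6) holds up to $i=t$ with probability at least $1-m^{-c}$. In that case the maximality of $t$ gives
$$|A\cap S^t|\ge c\,m^{-4\gamma}N_t . \tag{7}$$

*Phases 2 and 3 compare the sample with $z$.* Except with probability $O(m^{-\gamma})$, the object $z$ is well read and, by Markov's inequality, so are all but $m^{-5\gamma}N_t$ objects of $S^t$. At most $4\rho N_t+1$ objects have a quantile within $2\rho$ of that of $z$. The numbers of all other well read objects fall on the correct side of the number of $z$. By (7) and (6),
$$\hat\phi=\frac{|A^-\cap S^t|}{|A\cap S^t|}+O(m^{-\gamma})=\frac{|A^-|}{|A|}+O(L\eta).$$
The error is at most $m^{-\gamma/5}$, and $|A|\le5D$. □

### 5.3 End of the proofs

*Proof of Theorem 1(b).* Let $D_j=m^{1-j\gamma/6}$. Any ranking has errors at most $D_0$.

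Suppose the current ranking has errors at most $D_j$, where $D_j\ge m^{h+\varepsilon}$. Apply Proposition 7 to $n_1$ new judges and take the median estimate for each object. For a large enough constant $n_1$, all the medians are within $5D_jm^{-\gamma/5}$ of the truth, except with probability at most $m\,2^{n_1}m^{-cn_1/2}\le m^{-2}$. Ranking the objects by these medians at most doubles the error bound, which is then below $D_{j+1}$.

At most $\lceil6/\gamma\rceil$ rounds are needed. The $D_j$ are deterministic, so all the algorithms are fixed in advance. □

*Proof of the lower bound in Theorem 3.* One judge suffices. Let him use the algorithm of Proposition 7 with $D=m^{h+\varepsilon}$.

Call an object *typical* if it is well read and at least $cm^{-4\gamma}N_t$ objects of its list are within $3D$ true ranks of it. Applying (7) with $\nu=\mu^{-1}$ shows that each object is typical with probability $1-o(1)$.

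In each list, choose a maximal set of typical objects whose true ranks are more than $6D$ apart, and call them centres. A list has $O(m^{4\gamma})$ centres. Writing down the true ranks of all centres takes $O(2^tm^{4\gamma}L)=o(m)$ bits.

Now encode the true rank of the object at each position. One bit says whether it is typical. If so, its position identifies its list, and we name a centre and an offset of at most $6D$. Otherwise we use $\lceil L\rceil$ bits. Together with $\mu$, this description determines $x$. So the entropy of $x$ given $\mu$ is at most $(h+\varepsilon+4\gamma+o(1))mL$.

Since $x$ is uniform, $I(\mu;x)\ge(1-h-\varepsilon-4\gamma-o(1))\log m!$. Both $\varepsilon$ and $\gamma$ can be taken arbitrarily small. □

## 6 Illustration: the ISR model

In the ISR model, a new object is compared with the $j$th object of the current list with probability at most $p^{j-1}$, whatever its value. That value is independent of the past. Hence
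$$E\,\#\{e:s_e\ge s\}\le m2^{-s}/q .$$
Take $d=m^{1-\varepsilon}$ and $s=\lceil\varepsilon L/2\rceil$ in (4). For any panel of $m^{o(1)}$ judges, almost every object is misplaced by more than $m^{1-\varepsilon}$ places. The error exponent of insertion sort is therefore 1 for every $p<1$.

For comparison, the three quizzes of [3] gave the estimates $\hat p=0.962$, $0.815$ and $0.754$. The optimal exponents for these reliabilities are $h=0.23$, $0.69$ and $0.80$. These values only indicate the size of the asymptotic gap, since the quizzes involved four objects.

## 7 Discussion

Requiring a judge to remain transitive has a cost which no choice of algorithm removes. With cycles allowed, one judge locates the objects to within $O(\log m)$ places [4]. With transitivity enforced as the answers are given, the best error is $m^{h+o(1)}$. This remains so for panels far larger than those which give exact recovery under the Mallows model.

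Several questions remain open. First, we expect Corollary 2 and Theorem 3 to hold for panels of any size $m^{o(1)}$, but we have not proved this. The restriction to $2^{o(\sqrt{\log m})}$ comes from the overhead $\theta$ in Section 4. Second, our construction uses the value of $p$ and a bounded number of variants of one algorithm. We do not know the smallest $n_0$, nor the exponents of familiar algorithms such as Mergesort. Finally, the results are asymptotic, and they do not say which algorithm best describes a human judge ranking a handful of objects.

## Appendix 1

**Lemma 8.** *Consider $\mathrm{Split}(S,\tau,k)$ with $k\ge m^\gamma$, and fix $A\subset S$. Let $p_a(y)\in\{p,q\}$ be the probability that $y$ would give answer $a$, given the pivot. Outside a negligible event:*

*(i) the quantile of the pivot is $\tau+O(k^{-1/3})$, and step 3 is possible;*

*(ii) $|A\cap S_a|=\sum_{y\in A}p_a(y)+O(\eta|A|+k^2)$ for $a=0,1$;*

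*(iii) every object of $S_a$ with quantile $u$ in $S$ has quantile $\Phi_{a,\tau}(u)+O(\eta)$ in $S_a$, where*
$$\Phi_{0,\tau}(u)=\frac{p\min(u,\tau)+q(u-\tau)^+}{Z_0},\qquad\Phi_{1,\tau}(u)=\frac{q\min(u,\tau)+p(u-\tau)^+}{Z_1}.$$
*Moreover, the pivot belongs to $A$ with probability at most $k|A|/N$, and a given object is set aside with probability $O(\eta)$.*

*Proof.* We use Hoeffding's inequality, with and without replacement [11]. For a candidate of quantile $u$, the observed proportion has mean $q+(p-q)u+O(1/N)$. Outside a negligible event, all these proportions are within $k^{-1/3}$ of their means, and some candidate has a quantile within $k^{-1/3}$ of $\tau$. This locates the pivot.

Given step 1, the answers of step 2 are independent. Since $k^2/N\le1/k$, the number of objects with answer $a$ is $(Z_a+o(\eta))N$ outside a negligible event. So step 3 is possible and keeps a proportion $1-O(\eta)$ of them. This proves (i) and the bound on being set aside.

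For (ii), step 1 removes at most $k^2+k$ objects of $A$. In steps 2 and 3, a deviation from the mean larger than $\eta|A|+k^2\ge2k\sqrt{\eta|A|}$ is negligible. Applying (ii) to all initial segments of $S$ gives (iii). Finally, each of the $k$ candidates is uniform in $S$. □

**Lemma 9.** *Phase 3 makes at most $m/q$ comparisons on average. Outside a negligible event, it leaves every object within $L^3$ places of its target position.*

*Proof.* Suppose the object being inserted meets an object $y$ of the current list. The objects known to follow it are objects not yet inserted or objects it has just passed, and none of them is known to precede $y$. So passing $y$ is never deduced. It requires a comparison, and has conditional probability at most $p$. This gives the bound on the number of comparisons.

Outside a negligible event, no inserted object passes more than $L^2$ others, and at least $L^2$ of any $\lfloor L^3\rfloor$ consecutive insertions stop at once. An object with $L^2$ objects on its right is then never passed again. Hence each object passes at most $L^2$ others and is passed by at most $L^3$. □

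## Appendix 2

**Lemma 10.** *Phase 2 can be chosen, together with a deterministic set of readable positions labelled with lists and numbers, so that the following holds given any completed Phase 1. Outside a negligible event, every readable position holds an object of the list which labels it. Each object of a list is well read with probability at least $1-4\rho$.*

*Proof.* We use the noisy binary search theorem of Feige, Raghavan, Peleg and Upfal [8]. Given $M$ thresholds, a deterministic strategy finds the cell containing an unknown point with error probability at most $\rho$, using $O(\log(M/\rho))$ comparisons with thresholds, each independently correct with probability $p$.

Run this strategy successively on the three grids $(\mathbb Z+j/3)\rho\cap[0,1]$, $j=0,1,2$, and return the median of the midpoints of the three cells found. The combined strategy has depth $T\le C_0\gamma L$, where $C_0$ depends only on $p$. A point $u$ is within $\rho/7$ of at most one grid. So the result is within $\rho$ of $u$ with probability at least $1-2\rho$, even if the answers are arbitrary at thresholds within $\rho/7$ of $u$.

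Phase 2 simulates this strategy on each list. For a string $\omega$ of answers, let $u_\omega$ be the next threshold. Define recursively
$$\Phi_\emptyset=\mathrm{id},\qquad\tau_\omega=\Phi_\omega(u_\omega),\qquad\Phi_{\omega a}=\Phi_{a,\tau_\omega}\circ\Phi_\omega .$$
Starting from the list $S_\emptyset$, obtain $S_{\omega0}$ and $S_{\omega1}$ by $\mathrm{Split}(S_\omega,\tau_\omega,k')$, where $k'=\lceil m^{C_1\gamma}\rceil$. The constant $C_1$ is large and depends only on $p$. All these sets have at least $(q/2)^Tm^\varepsilon/2$ objects, which exceeds $k'^3$ when $\gamma$ is small.

The maps $\Phi_{a,\tau}$ are increasing with slopes in $[q/p,p/q]$. By Lemma 8(iii), an object of $S_\omega$ with quantile $u$ in its list has quantile
$$\Phi_\omega(u)+O\big(T(p/q)^Tk'^{-1/4}\big)$$
in $S_\omega$. If $|u-u_\omega|\ge\rho/7$, then $|\Phi_\omega(u)-\tau_\omega|\ge(q/p)^T\rho/7$. For $C_1$ large, Lemma 8(i) then shows that the object lies on the same side of the pivot as $u$ does of $u_\omega$. Its answers thus follow the law assumed by the strategy until it is set aside, which happens with probability $O(Tk'^{-1/4})=o(\rho)$.

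When no split fails, each leaf occupies a deterministic interval of the target order. Declare a position readable if it lies in such an interval, more than $L^3$ places from both ends. Label it with the list containing the leaf and with the number which the strategy returns at that leaf.

By Lemma 9, outside a negligible event, a readable position holds an object of its leaf. Each leaf is ordered at random and has at least $k'^3$ objects. So a given object of a leaf misses the readable positions with probability $O(L^3/k'^3)=o(\rho)$. The total probability of not being well read is at most $2\rho+o(\rho)$. □
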